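# A Short Proof of the Semantic-Security Capacity of Finite-Alphabet Wiretap Channels of Type II

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfeld, Cuff and Permuter determined the semantic-security capacity of the type II wiretap channel with a finite-alphabet memoryless main channel. The eavesdropper knows the code, fixes $\lfloor\alpha n\rfloor$ of the $n$ positions before transmission, and reads the inputs there. We give a short, self-contained proof of their theorem, with vanishing maximal error probability and exponentially small leakage for all message distributions and all subsets.

The direct part needs no typical sets and no Chernoff, Hoeffding or McDiarmid inequality. The codewords of each message are divided into independent groups. Markov's inequality and a count show that, with high probability, no subset exposes $n$ of these groups, and convexity makes the few exposed groups harmless. The converse consists of a variance estimate and a telescoping sum. The proof also applies when the eavesdropper sees its chosen positions through a finite-alphabet memoryless channel.

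## I. Introduction

Semantic security (SS) asks that a code hide its message however that message is distributed. For wiretap channels, this amounts to bounding the mutual information between the message and the eavesdropper's observation uniformly over message distributions [2].

In the wiretap channel of type I (WTC I) [3], [4], the observation comes from a fixed noisy channel. In the wiretap channel of type II (WTC II), the eavesdropper decides which fraction $\alpha$ of the transmitted symbols to read. Ozarow and Wyner [5] solved the case of a noiseless main channel, and Nafea and Yener [6] gave bounds for a noisy one. Goldfeld, Cuff and Permuter [1, Theorem 2] then proved that, for a finite-alphabet memoryless main channel, the SS-capacity is $\max[I(U;Y)-\alpha I(U;X)]$.

The difficulty is that one code must withstand exponentially many subsets. In [1] it is overcome by a soft-covering lemma with a doubly exponentially small failure probability. That lemma is proved by splitting the output distribution into typical and atypical parts, applying Chernoff bounds to both, and recombining the parts (see also [7]). Strong secrecy was also established in [8] and [9]. The latter passes through a key-agreement problem and proves a doubly exponential bound of its own.

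The simplest earlier route known to us has three steps: bound the expected soft-covering error in total variation, apply McDiarmid's inequality, and return to mutual information by continuity of entropy. The concentration step appears in [10] and [11, Lemma 1], and Sen [12] uses it against many eavesdroppers.

Our proof needs neither concentration about the mean nor a change of metric. Divide the codewords of a message into $K$ independent groups, and call a group *exposed* by a subset if it leaks more than $4K$ times a bound on its expected leakage. This has probability at most $1/(4K)$. Hence the probability that some subset exposes $n$ groups is at most

$$2^n\cdot K^n\cdot(4K)^{-n}=2^{-n}.$$

If $K$ grows at a small exponential rate, the unexposed groups still leak exponentially little, and the exposed ones form an exponentially small fraction. This count is all that the eavesdropper's choice adds to the usual random-coding proof.

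Averaging over a few independent codes to defeat an adversary is the idea of Ahlswede's elimination technique [13]. It was applied to secrecy by He and Yener [14], and to the WTC II by Graves and Beemer [15], who use random permutations, a header and Hoeffding's inequality. Here the averaging takes place among the codewords of one message, so the code is an ordinary wiretap code. The count is of the kind used for random list-decodable codes [16]. The two expectation bounds in Lemma 1 are standard ([17], [18] for the first, and a weak form of [19] for the second), and we reprove them.

Our converse keeps the comparison with an erasure channel from [1] and the single-letterization of [4]. A variance estimate replaces both Sanov's theorem and the continuity lemma used in [1].

Section II sets the notation, and Section III proves the two lemmas. Section IV states and proves the capacity theorem. Section V concludes, and the Appendix gives the cardinality bound.

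## II. Notations and Preliminaries

All alphabets are finite, logarithms are natural, and rates are in nats. We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Sequences are set in boldface, and $\mathbf x^{\mathcal S}=(x_i)_{i\in\mathcal S}$. The $r$-fold product of a probability mass function (PMF) or channel $Q$ is $Q^r$. Relative entropy is denoted by $D(P\|Q)$ and is convex in $P$.

For $(U,V)\sim Q_{U,V}$ and $s\in\mathbb R$, put

$$\psi_V(s)=\log\mathbb E\left[\left(\frac{Q_{V|U}(V|U)}{Q_V(V)}\right)^{s}\right].\tag{1}$$

Then $\psi_V(0)=0$ and $\psi_V'(0)=I(U;V)$. For $s\ge0$, Jensen's inequality gives $\psi_V(s)\ge sI(U;V)\ge0$.

## III. Soft-Covering by Independent Groups

The first lemma bounds the expected covering error and the expected decoding error of a random codebook.

**Lemma 1 (Random Codebooks).** *Fix $Q_{U,V}$, $s\in(0,1]$ and integers $r\ge0$, $N\ge1$. Draw $\mathbf U_1,\dots,\mathbf U_N$ independently from $Q_U^r$.*

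*(a) The output PMF $P=\frac1N\sum_jQ^r_{V|U}(\cdot|\mathbf U_j)$ satisfies*

$$\mathbb E\,D(P\|Q_V^r)\le\tfrac1s\,N^{-s}e^{r\psi_V(s)}.$$

*(b) If the codeword with any given index is sent over $Q^r_{V|U}$, the expected error probability of maximum-likelihood decoding is at most $N^se^{r\psi_V(-s)}$.*

*Proof.* Send $\mathbf U_1$ and call the output $\mathbf V$. Set

$$L_j=\frac{Q^r_{V|U}(\mathbf V|\mathbf U_j)}{Q^r_V(\mathbf V)},\qquad \Sigma=L_2+\dots+L_N.$$

By (1), $\mathbb EL_1^{\pm s}=e^{r\psi_V(\pm s)}$. The unsent codewords are independent of $(\mathbf U_1,\mathbf V)$, so $\mathbb E[\Sigma\mid\mathbf U_1,\mathbf V]=N-1$.

(a) Symmetry among the codewords and Jensen's inequality, applied given $(\mathbf U_1,\mathbf V)$, yield

$$\mathbb E\,D(P\|Q_V^r)=\mathbb E\log\frac{L_1+\Sigma}{N}\le\mathbb E\log\Big(1+\frac{L_1}{N}\Big)\le\frac1s\,\mathbb E\Big[\Big(\frac{L_1}N\Big)^s\Big].$$

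The last step uses $s\log(1+x)\le\log(1+x^s)\le x^s$.

(b) An error forces $\Sigma\ge L_1$, however ties are broken. Given $(\mathbf U_1,\mathbf V)$, Markov's inequality bounds the probability of this event by $\min\{1,N/L_1\}\le(N/L_1)^s$. Take expectations. The same argument applies to every index. ∎

The second lemma is the count described in the introduction.

**Lemma 2 (Few Exposed Groups).** *Let $Q$ be a PMF and let $\eta>0$. Let $P_1,\dots,P_K$ be independent random PMFs with $D(P_k\|Q)\le b$ almost surely and $\mathbb E\,D(P_k\|Q)\le\eta$. For every integer $t\ge1$,*

$$\mathbb P\left(D\Big(\frac1K\sum_{k=1}^KP_k\,\Big\|\,Q\Big)>4K\eta+\frac{tb}K\right)\le4^{-t}.$$

*Proof.* Call $k$ exposed if $D(P_k\|Q)>4K\eta$. By Markov's inequality this has probability at most $1/(4K)$. There are at most $K^t$ sets of $t$ indices, so by independence, $t$ or more indices are exposed with probability at most $K^t(4K)^{-t}=4^{-t}$. If fewer are exposed, convexity gives

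$$D\Big(\frac1K\sum_kP_k\,\Big\|\,Q\Big)\le\frac1K\sum_kD(P_k\|Q)\le4K\eta+\frac{tb}K.\qquad∎$$

## IV. Wiretap Channel II

### A. Problem Definition

We allow the eavesdropper's symbols to be noisy, since this adds nothing to the proof. Fix a memoryless channel $Q_{Y,Z|X}$ and $\alpha\in[0,1]$, and let $\mu=\lfloor\alpha n\rfloor$. The sender transmits $\mathbf X\in\mathcal X^n$, and the receiver observes $\mathbf Y$. The eavesdropper, who knows the code, fixes $\mathcal S\subseteq[n]$ with $|\mathcal S|=\mu$ and observes $\mathbf Z^{\mathcal S}$. The WTC II of [1] is the case $Z=X$.

**Definition 1 (Code).** An $(n,R)$ code $\mathcal C_n$ consists of a set $\mathcal M$ of $\lfloor e^{nR}\rfloor$ messages, a stochastic encoder from $\mathcal M$ to $\mathcal X^n$, and a decoder that maps $\mathcal Y^n$ to a message or an error symbol. Its error probability when $m$ is sent is denoted by $\varepsilon_m$.

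**Definition 2 (SS Metric).** With $P_M$ ranging over all PMFs on $\mathcal M$,

$$\mathrm{Sem}_\mu(\mathcal C_n)=\max_{P_M}\ \max_{|\mathcal S|=\mu}I(M;\mathbf Z^{\mathcal S}).$$

**Definition 3 (SS-Capacity).** A rate $R\ge0$ is achievable if there are $(n,R)$ codes and a constant $\gamma_0>0$ such that $\max_m\varepsilon_m\to0$ and $\mathrm{Sem}_\mu(\mathcal C_n)\le e^{-n\gamma_0}$ for all large $n$. The supremum of the achievable rates is $C_{\mathrm{Sem}}(\alpha)$.

### B. Results

**Theorem 1 (SS-Capacity [1]).** *For every finite-alphabet memoryless channel $Q_{Y,Z|X}$ and every $\alpha\in[0,1]$,*

$$C_{\mathrm{Sem}}(\alpha)=\max_{Q_{U,X}:\ U-X-(Y,Z)}\big[I(U;Y)-\alpha I(U;Z)\big],\tag{2}$$

*and the maximum is attained with $|\mathcal U|\le|\mathcal X|$. In particular, for the WTC II,*

$$C_{\mathrm{Sem}}(\alpha)=\max_{Q_{U,X}:\ U-X-Y}\big[I(U;Y)-\alpha I(U;X)\big].\tag{3}$$

**Remark 1.** Formula (3) is [1, Theorem 2], and (2) is the extension given in a remark following it. Setting $\alpha=1$ in (2) gives the SS-capacity of the WTC I [1, Theorem 1].

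**Remark 2.** The cardinality bound is printed in [1] as $|\mathcal U|<|\mathcal X|$. It must be read as non-strict, as in [9]. Indeed, for a noiseless binary main channel and $\alpha<1$, the capacity (3) is $(1-\alpha)\log2$, whereas $|\mathcal U|=1$ gives zero.

### C. Proofs

Let $C$ be the supremum of $I(U;Y)-\alpha I(U;Z)$ over all finitely valued $U$ with $U-X-(Y,Z)$. The Appendix shows that it is attained with $|\mathcal U|\le|\mathcal X|$. We prove that $C_{\mathrm{Sem}}(\alpha)=C$.

#### 1) Theorem 1 – Converse

Take codes that achieve $R$, and let $M$ be uniform. Form a random set $\mathcal T\subseteq[n]$ by including each index with probability $\alpha$, independently of the other indices and of the transmission. Put $\tilde Z_i=Z_i$ for $i\in\mathcal T$, and $\tilde Z_i={?}$ otherwise, where ${?}\notin\mathcal Z$.

Every fixed $\mathcal A\subseteq[n]$ is contained in a set of size $\mu$ once $(|\mathcal A|-\mu)^+$ of its elements are removed. Each removed symbol carries at most $\log|\mathcal Z|$ nats, so

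$$I(M;\mathbf Z^{\mathcal A})\le\mathrm{Sem}_\mu(\mathcal C_n)+(|\mathcal A|-\mu)^+\log|\mathcal Z|.$$

Since $|\mathcal T|$ has mean $\alpha n<\mu+1$ and variance at most $n$, averaging gives

$$I(M;\tilde{\mathbf Z})=\sum_{\mathcal A}\mathbb P(\mathcal T=\mathcal A)\,I(M;\mathbf Z^{\mathcal A})\le\mathrm{Sem}_\mu(\mathcal C_n)+(1+\sqrt n)\log|\mathcal Z|=o(n).\tag{4}$$

Now replace $\tilde{\mathbf Z}$ by $\mathbf Y$ one coordinate at a time. With $G_i=(Y_1,\dots,Y_{i-1},\tilde Z_{i+1},\dots,\tilde Z_n)$,

$$\begin{aligned}
I(M;\mathbf Y)-I(M;\tilde{\mathbf Z})&=\sum_{i=1}^n\big[I(M;G_i,Y_i)-I(M;G_i,\tilde Z_i)\big]\\
&\overset{(a)}=\sum_{i=1}^n\big[I(M;Y_i|G_i)-\alpha I(M;Z_i|G_i)\big]\ \overset{(b)}\le\ nC.
\end{aligned}\tag{5}$$

Step (a) uses the chain rule and the fact that the event $\{i\in\mathcal T\}$ is determined by $\tilde Z_i$ and independent of $(M,G_i,Z_i)$. For (b), memorylessness gives the Markov chain $(M,G_i)-X_i-(Y_i,Z_i)$. Thus, given any value of $G_i$, the pair $(M,X_i)$ is an admissible choice of $(U,X)$ in the definition of $C$.

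Fano's inequality, (4) and (5) now give $nR\le I(M;\mathbf Y)+o(n)\le nC+o(n)$. Hence $R\le C$. ∎

#### 2) Theorem 1 – Direct Part

Rate zero is achieved with a single message. It therefore suffices to fix $Q_{U,X}$ and achieve any rate $0<R<I(U;Y)-\alpha I(U;Z)$.

Choose $\tilde R$ with $\alpha I(U;Z)<\tilde R<I(U;Y)-R$. The two functions of $s$ on the left-hand sides below vanish at $0$ and have negative derivatives there. So there are $s\in(0,1]$ and $\gamma>0$ such that

$$\alpha\psi_Z(s)-s\tilde R\le-2\gamma,\qquad \psi_Y(-s)+s(R+\tilde R)\le-2\gamma.\tag{6}$$

For $n\ge2$, set $J=\lfloor e^{nR}\rfloor$, $K=\lceil e^{n\gamma}\rceil$ and $N=\lceil e^{n\tilde R}\rceil$.

**Code.** Draw codewords $\mathbf U(m,k,w)$ independently from $Q_U^n$, for $(m,k,w)\in[2J]\times[K]\times[N]$. Each of the $2J$ messages thus owns $K$ groups of $N$ codewords. To send $m$, choose $(k,w)$ uniformly and generate $\mathbf X$ by passing $\mathbf U(m,k,w)$ through $Q^n_{X|U}$. The decoder finds a most likely triple for the channel $Q^n_{Y|U}$ and outputs its first entry.

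**Error Probability Analysis.** Fix $m$. There are $2JKN\le8e^{n(R+\tilde R+\gamma)}$ codewords, so Lemma 1(b) and (6) give $\mathbb E\,\varepsilon_m\le8^se^{ns\gamma-2n\gamma}\le8e^{-n\gamma}$. By Markov's inequality,

$$\varepsilon_m\le32e^{-n\gamma}\tag{7}$$

except with probability at most $1/4$.

**Security Analysis.** Fix $m$ and a set $\mathcal S$ of size $\mu$. Given the codebook, the PMF of $\mathbf Z^{\mathcal S}$ when $m$ is sent is

$$P_{m,\mathcal S}=\frac1K\sum_{k=1}^KP_k,\qquad\text{where}\quad P_k=\frac1N\sum_{w=1}^NQ^\mu_{Z|U}\big(\cdot\,\big|\,\mathbf U(m,k,w)^{\mathcal S}\big).$$

The $P_k$ are independent because they involve different codewords. Lemma 1(a), (6) and $\mu\psi_Z(s)\le\alpha n\psi_Z(s)$ give

$$\mathbb E\,D(P_k\|Q_Z^\mu)\le\eta:=\tfrac1se^{-2n\gamma}.$$

Each $P_k$ is supported within the support of $Q_Z^\mu$. Hence $D(P_k\|Q_Z^\mu)\le cn$, where $e^{-c}$ is the smallest positive value of $Q_Z$.

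Apply Lemma 2 with $b=cn$ and $t=n$, and take a union bound over the at most $2^n$ sets $\mathcal S$. Since $e^{n\gamma}\le K\le2e^{n\gamma}$, we obtain

$$\max_{|\mathcal S|=\mu}D(P_{m,\mathcal S}\|Q_Z^\mu)\le\Big(\frac8s+cn^2\Big)e^{-n\gamma}\tag{8}$$

except with probability at most $2^n4^{-n}\le1/4$.

**SS-Achievability.** Each of the $2J$ messages satisfies both (7) and (8) with probability at least $1/2$. Some codebook therefore has at least $J$ such messages. Fix that codebook and keep $J$ of them. Use the same decoder, declaring an error whenever it outputs a discarded message.

This is an $(n,R)$ code, and $\max_m\varepsilon_m\le32e^{-n\gamma}$ by (7). For every PMF $P_M$ on the retained messages and every $\mathcal S$ of size $\mu$, (8) gives

$$I(M;\mathbf Z^{\mathcal S})=\sum_mP_M(m)D(P_{m,\mathcal S}\|Q_Z^\mu)-D(P_{\mathbf Z^{\mathcal S}}\|Q_Z^\mu)\le\Big(\frac8s+cn^2\Big)e^{-n\gamma}.$$

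Thus $\mathrm{Sem}_\mu(\mathcal C_n)\le e^{-n\gamma/2}$ for all large $n$, and $R$ is achievable. ∎

## V. Summary and Concluding Remarks

For finite-alphabet memoryless channels, achievability for the WTC II follows from the usual expectation bounds for random codebooks and one count. A doubly exponential estimate is unnecessary, since a failure probability of $4^{-n}$ per subset is enough.

It is observed in [1] that expurgation alone fails for the WTC II, because different subsets may compromise different messages. In the proof above, different subsets may likewise expose different groups. Those groups never have to be removed: for each subset and each retained message, the encoder picks an exposed group with probability less than $n/K$.

## Appendix: The Cardinality Bound

We use the standard support-reduction argument. Let $g(p)=H(Y)-\alpha H(Z)$ when $X\sim p$, and write $p_u=Q_{X|U=u}$. Then

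$$I(U;Y)-\alpha I(U;Z)=g(Q_X)-\sum_uQ_U(u)\,g(p_u).\tag{9}$$

Suppose more than $|\mathcal X|$ letters $u$ have positive probability. Their PMFs satisfy a nontrivial linear relation $\sum_ua_up_u=0$, and summing its coordinates gives $\sum_ua_u=0$.

Replace $Q_U(u)$ by $Q_U(u)+\theta a_u$. This preserves $Q_X$ and the total mass, and (9) is affine in $\theta$. Move $\theta$ from zero in a direction in which (9) does not decrease, until some weight vanishes. This must happen because the $a_u$ take both signs.

Repeating the step leaves at most $|\mathcal X|$ letters. The PMFs $Q_{U,X}$ with $|\mathcal U|=|\mathcal X|$ form a compact set on which the objective is continuous, so the supremum is attained. ∎
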